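# Minimal Penalties for Order Estimation in Gaussian Functional Mixture Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** This study determines how large a penalty is needed to estimate the number of components of a functional mixture regression that is fitted with a ridge penalty in a reproducing kernel Hilbert space. We assume a centered Gaussian predictor, normal errors of known variance, no intercepts, eigenvalues of order $k^{-2r}$ with $r>1/2$, and a smoothing parameter of the rate-optimal order $n^{1/(2r+1)}$. Neither the order nor the coefficient functions are bounded in advance. Wang, Liu and Zhu (2023) proposed an order penalty that grows like $n^{1/(2r+1)}\log n$. First, suppose that all orders share one smoothing parameter. We show that the minimal penalty per component for strong consistency is $\log\log n$, with critical constant one, if $r\le3/2$, and is of order $n^{(2r-3)/\{(2r+1)(4r-3)\}}$ if $r>3/2$. Second, if the smoothing parameter increases with the order, as it does in their analysis, then no order penalty is needed. Third, if no true coefficient function vanishes and a second moment is finite, then the penalized likelihood ratio statistic against all larger orders has the limit $\frac12\chi_0^2+\frac12\chi_1^2$.

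## 1. Introduction

Curves and images are often used to predict an outcome in a population that may consist of several subgroups. The number of subgroups is then a main finding of the analysis, and it is usually decided by a penalty on the model order. It is therefore useful to know how small this penalty can be.

For mixtures with finite-dimensional components, much is known. Keribin (2000) proved consistency when the order is bounded. Gassiat and van Handel (2013) removed the bound. They showed, for location mixtures with a compact parameter set, that the $\log\log n$ rate of Hannan and Quinn (1979) is the smallest that gives strong consistency. Their bounds grow with the dimension of a component and do not apply when it is infinite. Other penalties are designed to keep weights away from zero (Chen, Chen and Kalbfleisch (2001)) or to fuse nearby components (Manole and Khalili (2021)). Shrinkage of the regression coefficients has been studied mainly for estimation and variable selection (Städler, Bühlmann and van de Geer (2010); Khalili et al. (2026)).

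Mixtures of functional linear regressions were introduced by Yao, Fu and Lee (2011). Wang, Liu and Zhu (2023) placed them in the reproducing kernel Hilbert space (RKHS) framework of Cai and Yuan (2012), and proposed the order penalty $cq^{2r/(2r+1)}n^{1/(2r+1)}\log n$. This is the effective dimension of $q$ coefficient functions multiplied by $\log n$. They call the penalty minimal, but give no lower bound, and we know of no later improvement. Their criterion, however, also contains a roughness penalty that is summed over the components. We ask how much of the order selection that term already does.

Let $\mathcal F$ be an RKHS with kernel $K$, let $\phi$ be the standard normal density, and put $f_\beta(y|x)=\phi(y-\langle x,\beta\rangle)$. A mixture of order $q$ is a list $G=(\pi_j,\beta_j)_{j\le q}$ of weights $\pi_j\ge0$ that sum to one and atoms $\beta_j\in\mathcal F$. We also write $G$ for the corresponding probability measure, and set
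$$f_G=\sum_j\pi_jf_{\beta_j},\qquad J(G)=\sum_j\|\beta_j\|_K^2 .$$
We observe independent copies $(Y_i,X_i)$, $i\le n$, with conditional density $f^*=f_{G^*}$, where $G^*$ has order $q^*$. With $\ell_n(G)=\sum_i\log f_G(Y_i|X_i)$, the order estimator is
$$\hat q_n=\mathop{\rm argmax}_{q\ge1}\{L_n(q,\lambda)-\mathrm{pen}_n(q)\},\qquad L_n(q,\lambda)=\sup_{G\text{ of order }q}\{\ell_n(G)-\lambda J(G)\}.\tag{1.1}$$
We consider three questions:

(a) how much the penalized likelihood can gain from superfluous components;

(b) which order penalty is the smallest that gives strong consistency; and

(c) whether the order penalty can be omitted.

For a centered Gaussian predictor and $\lambda\asymp n^{1/(2r+1)}$, we make three contributions.

(i) If no true coefficient function vanishes, then the gain from any number of extra components is asymptotically that of a single scalar parameter.

(ii) If one vanishes, then there is a phase transition at $r=3/2$. Below it, the gain is eventually exactly zero. Above it, the gain grows like a power of $n$, which we identify.

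(iii) We deduce the minimal penalty for every $r>1/2$. It is always $o(n^{1/20})$ per component. With the order-dependent smoothing parameter of Wang, Liu and Zhu (2023), the zero penalty is strongly consistent.

Section 2 states the results, and Section 3 discusses their scope. All proofs are in the appendix.

## 2. Methodology

We first describe the gain from overfitting, and then apply the description to order estimation.

### 2.1. The penalized likelihood ratio

Let $C$ be the covariance function of $X$, and write $|\beta|^2=\mathbb E\langle X,\beta\rangle^2$. We use two assumptions.

**A1.** $X$ is a centered Gaussian process. The $k$th eigenvalue of $K^{1/2}CK^{1/2}$ is of exact order $k^{-2r}$, with $r>1/2$.

**A2.** The true weights $\pi_k^*$ are positive, and $|\beta_k^*-\beta_l^*|>0$ for $k\ne l$.

Assumption A2 says only that the order of $f^*$ is exactly $q^*$. We call the $k$th component *null* if $|\beta_k^*|=0$. It represents a subgroup whose response is unrelated to the predictor. For a nonrandom sequence $\lambda=\lambda_n$, define
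$$\Delta_n=\sup_{q\ge q^*}L_n(q,\lambda)-L_n(q^*,\lambda),\qquad \Delta_n^{(1)}=L_n(q^*+1,\lambda)-L_n(q^*,\lambda).$$
Then $0\le\Delta_n^{(1)}\le\Delta_n$.

**No null component**

**Theorem 1.** *Assume A1–A2, $\lambda\asymp n^{1/(2r+1)}$, and that no component is null.*

*(a) Almost surely, $\Delta_n-\Delta_n^{(1)}\to0$ and $\limsup_n\Delta_n/\log\log n\le1$.*

*(b) If also $\mathbb E\{\phi(Y)/f^*(Y|X)\}^2<\infty$, then this limit superior equals one, and $2\Delta_n$ converges in distribution to $\frac12\chi_0^2+\frac12\chi_1^2$.*

The moment in (b) is at most $\mathbb E\exp(\langle X,\beta_k^*\rangle^2)/\pi_k^*$ for each $k$. It is therefore finite if some $|\beta_k^*|^2<1/2$.

The proof shows that extra components can raise the likelihood by only $o(\lambda)$, whereas a component costs $\lambda\|\beta\|_K^2$. The only affordable extra component is thus essentially $\beta=0$. Its weight is a scalar parameter on a boundary, which leads to the law of Chernoff (1954). The limit is free of $q^*$, $K$ and $C$.

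**A null component**

Put
$$D_n=n^{(2r-3)/\{(2r+1)(4r-3)\}}\qquad(r\ge3/2).$$

**Theorem 2.** *Assume A1–A2, $\lambda\asymp n^{1/(2r+1)}$, and that one component is null. The following hold almost surely.*

*(a) If $r<3/2$, then $\Delta_n=0$ for all large $n$.*

*(b) If $r=3/2$, then $\limsup_n\Delta_n/\log\log n\le1$.*

*(c) If $r>3/2$, then $c_1D_n\le\Delta_n^{(1)}\le\Delta_n\le c_2D_n$ for all large $n$, where $c_1,c_2>0$ are nonrandom.*

Here is a heuristic account of the exponent. The estimate of a null coefficient function fits noise, and so has an RKHS norm of order one. If a weight $w$ is moved from it to a new atom $\gamma$, then it must be inflated to preserve that fit. The total cost is of order $\lambda(w+\|\gamma\|_K^2)$. An atom chosen among the first $m$ eigendirections gains about $m$ in likelihood when $w|\gamma|^2\asymp(m/n)^{1/2}$. The cheapest such atom costs $\lambda m^{r+1/4}n^{-1/4}$. Gain and cost balance at $m\asymp D_n$.

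### 2.2. Consistent order estimation

We call $\hat q_n$ *strongly consistent* at $f^*$ if, almost surely, $q^*$ is the unique maximizer in (1.1) for all large $n$.

**Theorem 3.** *Assume A1–A2 and $\lambda\asymp n^{1/(2r+1)}$. In (a) and (b), let $\mathrm{pen}_n(q)=q\varpi_n$, with $0<\varpi_n=o(n)$.*

*(a) Let $r\le3/2$ and $\varpi_n=c\log\log n$. If $c>1$, then $\hat q_n$ is strongly consistent at every $f^*$. If $c<1$, then at every $f^*$ covered by Theorem 1(b), $\hat q_n>q^*$ infinitely often, almost surely.*

*(b) Let $r>3/2$. If $\varpi_n/D_n\to\infty$, then $\hat q_n$ is strongly consistent at every $f^*$. If $\varpi_n/D_n\to0$, then at every $f^*$ with a null component, $\hat q_n>q^*$ for all large $n$, almost surely.*

*(c) Replace $L_n(q,\lambda)$ in (1.1) by $L_n(q,a_q\lambda)$, where $0<a_1<a_2<\cdots$ are fixed. Then $\mathrm{pen}_n\equiv0$ gives strong consistency at every $f^*$.*

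*In each consistent case, any fit of the selected order that is within one of the maximal penalized likelihood has squared Hellinger error $O(n^{-2r/(2r+1)})$, almost surely.*

Wang, Liu and Zhu (2023) define their criterion with a common $\lambda$, and analyze it with smoothing parameters of order $q^{2r/(2r+1)}n^{1/(2r+1)}$. Parts (a) and (b) treat the first version, and part (c), with $a_q=q^{2r/(2r+1)}$, treats the second. The exponent of $D_n$ is at most $1/(11+4\sqrt6)<1/20$. Hence $\mathrm{pen}_n(q)=qn^{1/20}$ is strongly consistent for every $r>1/2$.

## 3. Conclusion

Under Gaussian assumptions, a superfluous functional component need not be charged its effective dimension. The roughness penalty reduces its worth to $\log\log n$, or to a small power of $n$ when $r>3/2$ and the population contains a null subgroup.

The results concern a fixed $f^*$. They do not imply that weak components are detected at a parametric rate, because a genuine component still pays its roughness penalty. We do not decide the boundary cases $c=1$ and $\varpi_n\asymp D_n$. Non-Gaussian predictors, an estimated variance and unpenalized intercepts are not covered.

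## Appendix: Technical Lemmas and Proofs of Theorems

### A1. Technical Lemmas

From here on, $c$ and $C$ are positive nonrandom constants. They may depend on $f^*$, the two kernels and the bounds on $\lambda/N$, where
$$N=n^{1/(2r+1)},\qquad\epsilon=N^{-r}=\sqrt{N/n}.$$
Write $\|\beta\|=\|\beta\|_K$, $L(G)=\ell_n(G)-\lambda J(G)$ and $L_*=L_n(q^*,\lambda)$. Let $H$ be the Hellinger distance, $P$ the true law, $\|\cdot\|_m$ the $L^m(P)$ norm, and $\nu g=\sum_ig(Y_i,X_i)-nPg$.

We write $a\preceq b$ if, for every $\eta>0$, $a\le n^\eta b$ for all large $n$. We write $a\ll b$ if $a\le n^{-\eta}b$ for all large $n$, for some fixed $\eta>0$. All such bounds hold almost surely and uniformly in the parameters involved. Random parameters satisfying them eventually lie in nonrandom sets that also satisfy them, because an almost surely null sequence is eventually dominated by a nonrandom null sequence. Note that $N\ll\sqrt n$.

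**Coordinates.** Directions with $|\beta|=0$ only increase $J$, so we project them out. Take a $|\cdot|$-orthonormal basis $e_1,\dots,e_p$ of the span of the $\beta_k^*$. Complete it by diagonalizing $|\cdot|^2$, relative to $\|\cdot\|^2$, on the $|\cdot|$-orthogonal complement. By eigenvalue interlacing, $\beta=\sum b_je_j$ satisfies
$$|\beta|^2=\sum b_j^2,\qquad\|\beta\|^2\asymp\sum j^{2r}b_j^2.$$
The variables $\xi_j=\langle X,e_j\rangle$ are independent standard normal. Those with $j>p$ are independent of $(Y,\xi_1,\dots,\xi_p)$. Write $\xi\cdot\beta=\langle X,\beta\rangle$, let $\mathcal F_m$ be the span of $\{e_j:j\le m\}$, and let $\beta^{(m)}$ be the truncation of $\beta$ to $\mathcal F_m$.

**Truncation.** Let $\Omega=\{|y|\le\log n,\ |\xi_j|\le\log(nj)\text{ for all }j\}$, and let $\|\cdot\|_\infty$ be the supremum over $\Omega$. Since $P(\Omega^c)\le Ce^{-c\log^2n}$, all $n$ observations eventually lie in $\Omega$. We set functions to zero off $\Omega$ when applying maximal inequalities. This changes a mean by less than any power of $n$ whenever some $L^m$ norm, $m>1$, is polynomially bounded.

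For $1\le m\le n$, we have $\|\xi\cdot h\|_\infty\preceq m^{1/2}|h|+m^{1/2-r}\|h\|$. Hence
$$\|\xi\cdot h\|_\infty\preceq\|h\|,\qquad\text{and}\qquad\|\xi\cdot h\|_\infty\ll1\ \text{ if }\ \|h\|\preceq1,\ |h|\ll1.\tag{A.1}$$

**Expansions.** The bound $f_\beta/f^*\le\exp\{|\xi\cdot(\beta-\beta_k^*)|\,|y-\xi\cdot\beta_k^*|\}/\pi_k^*$ gives, for each fixed $m$ and $l\le3$,
$$\|\partial^lf_\beta[h_1,\dots,h_l]/f^*\|_m\le C|h_1|\cdots|h_l|\tag{A.2}$$
in a $|\cdot|$-neighborhood of $\beta_k^*$. Fix $\delta>0$ so that (A.2) holds with $m=2$ on each $A_k=\{|\beta-\beta_k^*|\le\delta\}$, and so that distinct points of $\{0,\beta_1^*,\dots,\beta_{q^*}^*\}$ are more than $4\delta$ apart. Let $A_0$ be the complement of $\bigcup_kA_k$.

We denote mixtures of order $q^*$ by $\theta=\theta^*+v$, where $v=(\dot\pi,h_1,\dots,h_{q^*})$ and $\sum\dot\pi_k=0$. The norms $|v|$ and $\|v\|$ combine the Euclidean norm of $\dot\pi$ with the respective norms of the $h_k$. The score is
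$$S_v=\sum_k\dot\pi_kf_{\beta_k^*}/f^*+\sum_k\psi_k\,\xi\cdot h_k,\qquad\psi_k=\pi_k^*(y-\xi\cdot\beta_k^*)f_{\beta_k^*}/f^*.$$
Call $\theta$ *local* if $|v|\preceq\epsilon$ and $\|v\|\preceq1$. In that case, each of $f_\theta/f^*-1$, $\log(f_\theta/f^*)$ and $1-f^*/f_\theta$ has supremum $\ll1$, and equals $S_v+O(|v|^2)$ in every $L^m$.

The first lemma is a dimension-free regression version of an inequality of Gassiat and van Handel (2014). Fourier test functions are used for a related purpose by Gassiat and Naulet (2026).

**Lemma 1.** *Let $G'=(\pi_k',\beta_k')_{k\le q^*}$, with $|\beta_k'-\beta_k^*|\le\delta/2$. For every $G$,*
$$G(A_0)+\sum_k\Big\{|G(A_k)-\pi_k'|+\Big|\int_{A_k}(\beta-\beta_k')\,dG\Big|+\int_{A_k}|\beta-\beta_k'|^2dG\Big\}\le CH(f_G,f_{G'}).$$
*Moreover, $\|S_v\|_2\asymp|v|$.*

*Proof.* Under $f_\beta$, the bounded function $e^{s^2/2}\cos\{s(y-\xi\cdot b)\}$ has mean $e^{-s^2|\beta-b|^2/2}$. A product of such Gaussian functions of $\beta$ is again one, up to a factor at most one. Thus
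$$\Psi(\beta)=\prod_k\big(1-e^{-|\beta-\beta_k'|^2}\big)$$
is the mean under $f_\beta$ of a bounded function $\tilde\Psi$. It follows that $\int\Psi\,dG\le CH$. This bounds $G(A_0)$ and the second moments.

Apply the same argument to $\Psi_{k,b}(\beta)=e^{-|\beta-b|^2}\prod_{l\ne k}(1-e^{-|\beta-\beta_l'|^2})$, where $|b-\beta_k'|\le1$. This function has a bounded Hessian, is at least $c$ at $\beta_k'$, and vanishes to second order at the other $\beta_l'$. Put $m_k=\int_{A_k}(\beta-\beta_k')\,dG$. Taylor's formula gives
$$\big|G(A_k)-\pi_k'+\big(m_k,\ g_k+2(b-\beta_k')\big)\big|\le CH,$$
where the inner product is that of $|\cdot|$, and $g_k$ is a bounded vector that does not depend on $b$. Varying $b$ bounds $|m_k|$, and then $|G(A_k)-\pi_k'|$. For the last claim, compare $\theta^*+sv$ with $\theta^*$ and let $s\to0$. ∎

Below, $\Psi$ is built on the true atoms. It vanishes there to second order, so
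$$P\tilde\Psi=0,\qquad P(\tilde\Psi S_v)=0,\qquad P(\tilde\Psi f_\beta/f^*)=\Psi(\beta).\tag{A.3}$$

For a family of functions, let $\mathrm{Ent}(s)$ be the largest logarithmic covering number, at radius $s$, in the maximum norm over $n$ points of $\Omega$. Entropy bounds are understood for $n^{-k}\le s\le1$, with any fixed $k$.

Call a family *tame* if $\|g\|_\infty\preceq1$ and $\mathrm{Ent}(s)\preceq s^{-1/r}$. Call it *negligible* if, in addition, $\|g\|_2\ll\epsilon$ and $\|g\|_\infty\ll1$. Tameness is preserved by sums, products, and maps whose values and Lipschitz constants are $\preceq1$ on the relevant range. A bounded family that is monotone in one real parameter is tame.

**Lemma 2.** *(a) For fixed $l$, the functions $\int(\xi\cdot\beta)^ldG$, with $G$ a probability measure on $\{\|\beta\|\le1\}$, form a tame family.*

*(b) Let $1\le B\le n^3$, $1\le d\le\infty$, and $\zeta=n^{-a}$ with $a>0$ fixed. The functions $\log f_G$ with $J(G)\le B$, atoms in $\mathcal F_d$, and $\|\log f_G\|_\infty\preceq1$ satisfy*
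$$\mathrm{Ent}(s)\preceq B\zeta^{-2}\min(d,s^{-1/r})+(\zeta/s)^{1/r}.$$
*In particular, since $a$ is arbitrary, $\mathrm{Ent}(s)\preceq Bs^{-1/r}$.*

*Proof.* (a) These functions have the form $\sum_\alpha a_\alpha\Phi_\alpha$, where $\alpha=(j_1,\dots,j_l)$, $\Phi_\alpha=\prod_ij_i^{-r}\xi_{j_i}$ and $\sum a_\alpha^2\le C$. For $1/2<r'<r$, we have $\sum\|\Phi_\alpha\|_\infty^{1/r'}\preceq1$. So the $m$th largest of these norms is $\preceq m^{-r'}$. Cover the leading $m=\lceil s^{-1/r'}\rceil$ coefficients by a grid, at a cost $\preceq m$. The other terms have $\sum\Phi_\alpha^2\preceq m^{1-2r'}$.

The dual Sudakov inequality (Pajor and Tomczak-Jaegermann (1986)) bounds the entropy of a Hilbert unit ball in a seminorm by $Cs^{-2}$ times the squared Gaussian mean of that seminorm. It gives a further cost $\preceq s^{-2}m^{1-2r'}\le m$. Now let $r'\uparrow r$.

(b) The atoms with $\|\beta_j\|\le\zeta$ contribute their total weight times $\phi(y)F$, where $F$ is an average of the functions $\exp\{y\,\xi\cdot\beta_j-(\xi\cdot\beta_j)^2/2\}$. On $\Omega$, a fixed number of Taylor terms approximate $F$ to any prescribed polynomial accuracy. By (a), $\log F$ has entropy $\preceq1+(\zeta/s)^{1/r}$.

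There are at most $B\zeta^{-2}$ other atoms. Round their norms up to powers of two, and cover each $\xi\cdot\beta_j$ separately. Each costs $\preceq\min\{d,1+(\|\beta_j\|/s)^{1/r}\}$. These costs sum to the stated first term, because $\|\beta_j\|^{1/r}\le\zeta^{-2}\|\beta_j\|^2$.

Finally, choose $\kappa$ with $\log^2n\le\kappa\preceq1$ and $f_G\ge e^{-\kappa}$ on $\Omega$. Terms with $\pi_j<e^{-2\kappa}$ or $|y-\xi\cdot\beta_j|>3\sqrt\kappa$ make up a fraction of $f_G$ smaller than any power of $n$. The logarithm of every other term is $C\sqrt\kappa$-Lipschitz in $(\log\pi_j,\xi\cdot\beta_j)$. A grid for the logarithms of the weights, at a cost $\preceq B\zeta^{-2}$, completes the cover. ∎

We use the inequality of Bousquet (2002) in the following form. If $Z=\sup|\nu g|$, $|g|\le b$ and $\|g\|_2\le\sigma$, then with probability at least $1-e^{-x}$,
$$Z\le\mathbb EZ+\{2x(n\sigma^2+4b\,\mathbb EZ)\}^{1/2}+bx.\tag{A.4}$$
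It follows from a bound on exponential moments. By Doob's inequality, it therefore also holds for the maximum of $Z$ over sample sizes up to $n$.

**Lemma 3.** *(a) Suppose that $\|g\|_\infty\le b$, $\|g\|_2\le\sigma$, and $\mathrm{Ent}(s)\le V(\sigma/s)^{1/r}$ for $n^{-2}\le s\le\sigma$, where $V\ge\log n$. With probability at least $1-n^{-3}$, $\sup|\nu g|\le C(\sigma\sqrt{nV}+bV+1/n)$.*

*(b) On a tame family, $|\nu g|\preceq\sqrt n\,\|g\|_2^{1-1/(2r)}+N$. On a negligible family, $|\nu g|\ll N$.*

*(c) Let $\omega$ range over $O(\log n)$ nonrandom functions with values in $[0,1]$. On a tame family with $\|g\|_\infty\ll1$, we have $|\nu(\omega g)|\ll1+\sqrt n\,\|\omega\|_2$.*

*Proof.* (a) Let $M$ be the expected supremum of the symmetrized sum, and let $\hat\sigma$ be the empirical $L^2$ radius. Since $1/r<2$, Dudley's entropy integral gives $M\le C\{\sqrt{nV}(\sigma+\mathbb E\hat\sigma)+1/n\}$. The contraction inequality gives $\mathbb E\hat\sigma^2\le\sigma^2+8bM/n$. Solve for $M$ and apply (A.4).

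(b) Apply (a) for dyadic $\sigma\ge\epsilon$, with $V\preceq\sigma^{-1/r}$. For a negligible family, take $\sigma=n^{-a}\epsilon$ with a sufficiently small $a>0$.

(c) The empirical $L^2$ distance between $\omega g$ and $\omega g'$ is at most the empirical norm of $\omega$ times the maximum of $|g-g'|$ over the sample. With $b=\sup\|g\|_\infty$, Dudley's integral bounds the expected supremum by $n^{o(1)}b^{1-1/(2r)}\sqrt n\|\omega\|_2+C/n$. Apply (A.4). ∎

For two densities, $g=\log\{(f+f')/(2f')\}$ satisfies the standard inequalities (van de Geer (2000))
$$\log(f/f')\le2g,\qquad\mathbb E_{f'}g\le-cH^2(f,f'),\qquad\mathbb E_{f'}g^2\le CH^2(f,f').\tag{A.5}$$

**Lemma 4.** *Uniformly over mixtures of all orders,*
$$\ell_n(G)-\ell_n(G^*)\le-cnH^2(f_G,f^*)+n^{o(1)}N\{1+J(G)\}^{2r/(2r+1)}.$$
*Hence $L(G)\ge L_*-1$ implies $J(G)\preceq1$ and $H(f_G,f^*)\preceq\epsilon$. Also, $L_n(q,\lambda)\le\ell_n(G^*)-cn$ for $q<q^*$ and all large $n$.*

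*Proof.* Take a dyadic $B\asymp1+J(G)$, and put $V=NB^{2r/(2r+1)}$. If $V\ge n$, the bound follows from $\ell_n(G)-\ell_n(G^*)\le Cn\log^2n$. Otherwise, use (A.5) with $f'=f^*$. For $\sigma\ge\sqrt{V/n}$, Lemma 2(b) gives $\mathrm{Ent}(s)\preceq V(\sigma/s)^{1/r}$. Lemma 3(a), over dyadic $\sigma$, then gives $|\nu g|\preceq H\sqrt{nV}+V$. This proves the display.

The first consequence holds because $2r/(2r+1)<1$. If $q<q^*$, then some $A_k$, $k\ge1$, contains no atom, so $H\ge c$ by Lemma 1. ∎

**Lemma 5.** *If $\theta=(\pi_k,\beta_k)_k$ is local and $L(\theta)\ge L_*-o(N)$, then eventually $|\theta-\theta^*|\le C\epsilon$ and $c\le\|\beta_k\|\le C$ for every $k$.*

*Proof.* The functions $\log(f_\theta/f^*)-S_v$ are negligible. So, uniformly over local $\theta$,
$$\ell_n(\theta)-\ell_n(\theta^*)=\nu S_v-\tfrac n2\|S_v\|_2^2+o(N).\tag{A.6}$$
Let $\psi=(\psi_k)_k$ and $\Sigma=P\psi\psi^T$, which is positive definite by Lemma 1. Conditionally on the responses and the first $p$ coordinates, the vectors $\Gamma_j=\nu(\psi\xi_j)$, $j>p$, are independent centered normal with covariance $n\{\Sigma+o(1)\}$. Chi-squared tail bounds give $\sum_{p<j\le m}|\Gamma_j|^2\le Cnm$ for all $m\ge N$. The remaining coordinates of the score are $O(\sqrt{n\log n})$. Summing over dyadic blocks gives
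$$\nu S_v\le C\sqrt{nN}\,|v|+CN\|v\|.$$
Comparison of $L(\theta)$ with $L(\theta^*)$ now yields $|v|\le C\epsilon$ and $\|v\|\le C$.

For the lower bound, fix a small $\alpha>0$ and let $I=(\alpha N,2\alpha N]$. Let $b_j\in\mathbb R^{q^*}$ collect the $j$th coordinates of the atoms. Put $\tilde b_j=\Sigma^{-1}\Gamma_j/n$, and define $x\ge0$ by $x^2\epsilon^2=\sum_{j\in I}|b_j-\tilde b_j|^2$.

Replacing $b_j$ by $\tilde b_j$ on $I$ keeps $\theta$ local. By (A.6), it raises $\ell_n$ by at least $cNx^2-o(N)$. It raises $\lambda J$ by at most $CN(\alpha^rx+\alpha^{2r}x^2)$. These constants do not depend on $\alpha$, so near-optimality gives $x\le C\alpha^r$.

For each $k$, however, $\sum_{j\in I}\tilde b_{jk}^2\ge c\alpha\epsilon^2$ eventually. Therefore $\|\beta_k\|\ge c\alpha^r(c\alpha^{1/2}-C\alpha^r)$. This is positive for small $\alpha$, because $r>1/2$. ∎

Let $d=\lceil N^{3/4}\rceil$, $\beta^\flat=\beta^{(d)}$ and $\beta^\sharp=\beta-\beta^\flat$. For a direction $v$, obtain $v^\flat$ by truncating each $h_k$ in this way.

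**Lemma 6.** *Every $G$ with $L(G)\ge L_*-1$ eventually consists of one principal atom in each $A_k$, $k\ge1$, and extra atoms $(w_j,\gamma_j)$ with $J_e:=\sum\|\gamma_j\|^2\ll1$. Put $w=\sum w_j$ and $t=\sum w_j|\gamma_j|^2$.*

*(a) If no component is null, let $\theta$ consist of the principal atoms, with renormalized weights. Then $\theta$ is local, $w\ll\epsilon$, and $|(\theta-\theta^*)^\flat|\ll\epsilon$.*

*(b) If $\beta_1^*=0$, obtain $\theta$ by merging the first principal atom and all extra atoms at their barycenter. Then $\theta$ is local, $w\ll1$, $t\ll\epsilon$, and $J(G)-J(\theta)\ge c(w+J_e)$.*

*Proof.* Let $\bar\beta_k$ be the barycenter of $G$ on $A_k$. Lemmas 1 and 4 give $|\bar\beta_k-\beta_k^*|\preceq\epsilon$. We compare $G$ with the local mixture $G'=(\pi_k^*,\beta_k^*+\bar\beta_k^\sharp)_k$. Write $f=f_G$ and $f'=f_{G'}$, and let $f^\flat$ be the density obtained by truncating every atom of $G$. Put
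$$g=\log\frac{f+f'}{2f'},\qquad g^\flat=\log\frac{f^\flat+f^*}{2f^*}.$$

*Step 1: $g-g^\flat$ is negligible.* It is tame by Lemma 2. Every atom has $|\beta^\sharp|\preceq\epsilon^{3/4}$. By (A.1), both $f_\beta/f_{\beta^\flat}$ and $f'/f^*$ are $1+O(n^{-\eta})$ on $\Omega$, for some $\eta>0$. Hence $\|g-g^\flat\|_\infty\ll1$.

Split $f=f_{\rm near}+f_{\rm far}$, where the second term comes from $A_0$, and split $f^\flat$ accordingly. Lemma 1 and (A.2) give $\|f_{\rm near}/f^*-1\|_2\preceq\epsilon$, and the same for $f^\flat_{\rm near}$. Since $\|(f-f^*)/(f+f^*)\|_2\le CH(f,f^*)$, it follows that $\|f_{\rm far}/(f+f^*)\|_2\preceq\epsilon$. Consequently, on $\Omega$,
$$\Big\|\frac{f^\flat-f^*}{f^\flat+f^*}\Big\|_2\preceq\epsilon,\qquad\|g^\flat\|_2\preceq\epsilon,\qquad\Big\|\frac{f_{\rm far}-f_{\rm far}^\flat}{f^\flat+f^*}\Big\|_2\ll\epsilon.$$

Next, $\int_{A_k}|\beta^\sharp|\,|\beta-\beta_k^*|\,dG\preceq\epsilon^{5/4}$. So both $(f_{\rm near}-f_{\rm near}^\flat)/f^*$ and $f'/f^*-1$ equal $\sum_k\psi_k\,\xi\cdot\bar\beta_k^\sharp$, up to an $L^2$ error $\preceq\epsilon^{5/4}$. The identity
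$$e^{g-g^\flat}-1=\frac{(f^*/f')\{(f-f^\flat)-(f'-f^*)\}+(f^\flat-f^*)(f^*/f'-1)}{f^\flat+f^*}$$
now gives $\|g-g^\flat\|_2\ll\epsilon$.

*Step 2: comparison of likelihoods.* Apply Lemma 2(b) to $g^\flat$, with $\zeta=N^{-1/16}$. Then Lemma 3(a) applies with $\epsilon\le\sigma\preceq\epsilon$ and $V\preceq N^{7/8}+\zeta^{1/r}N$. Thus $|\nu g^\flat|\ll N$, and by Step 1, $|\nu g|\ll N$. Moreover,
$$Pg=\mathbb E_{f'}g+P\{(1-f'/f^*)(g-g^\flat)\}+P\{(1-f'/f^*)g^\flat\}.$$
The second term is $\ll\epsilon^2$ in absolute value. In the third, the linear part of $1-f'/f^*$ has mean zero given $(Y,\xi_1,\dots,\xi_d)$, and these variables determine $g^\flat$. So that term is $\preceq\epsilon^3$ in absolute value. By (A.5),
$$\ell_n(G)-\ell_n(G')\le-cnH^2(f,f')+O(n^{-\eta}N).$$

*Step 3: comparison of penalties.* The $k$th atom of $G'$ differs from $\bar\beta_k$ by at most $Cd^r|\bar\beta_k-\beta_k^*|\ll1$ in RKHS norm. Put $\Xi=J(G)-\sum_k\|\bar\beta_k\|^2\ge0$. Since $L(G')\le L_*\le L(G)+1$, Step 2 gives
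$$H(f,f')\ll\epsilon,\qquad\Xi\ll1,\qquad L(G')\ge L_*-o(N).$$
For an atom in $A_k$, let $p_j=\pi_j/G(A_k)$ if $k\ge1$, and $p_j=0$ if $k=0$. Convexity gives $\Xi\ge\sum_j(1-p_j)\|\beta_j\|^2$. Declare a heaviest atom in each $A_k$, $k\ge1$, to be principal. All other atoms have $p_j\le1/2$, so $J_e\le2\Xi\ll1$.

In case (a), the extra atoms therefore lie in $A_0$. The claims follow from Lemma 1 applied to $G$ and $G'$.

In case (b), they lie in $A_1$, and the same lemma gives $t\ll\epsilon$. Lemma 5, applied to $G'$, gives $\|\bar\beta_1\|\ge c$. The first principal atom thus has norm at least $c/2$. Hence $J(G)-J(\theta)=\Xi\ge c(w+J_e)$, which also gives $w\ll1$. ∎

### A2. Proof of Theorem 1

We remove the nuisance parameters by moving along a least favorable direction, as in Murphy and van der Vaart (2000).

*Step 1: a one-parameter likelihood.* Let $u=\phi(y)/f^*$. Since $\log u$ is bounded by a quadratic in $(y,\xi_1,\dots,\xi_p)$, we have $u\in L^m(P)$ for some $m>1$. The directions with all $h_k\in\mathcal F_p$ form a finite-dimensional space. It contains a $v_0$ such that
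$$U=u-1-S_{v_0}$$
satisfies $P(US_v)=0$ for all $v$ in that space. By independence, this holds for every $v$. Also $PU=0$, and $U\ne0$, because (A.3) gives $P(\tilde\Psi U)=\Psi(0)>0$. For $0\le w\le\epsilon$, define
$$\Lambda_n(w)=\sum_i\log(1+wU_i),\qquad\omega_w=\frac{w(1+u)}{1+wu},\qquad\kappa_w=P\{w(1+u)\omega_w\}.$$
On $\Omega$, we have $1+wU=(1+wu)\{1+o(1)\}$. The function $\kappa_w$ is increasing, $\kappa_{2w}\le4\kappa_w$, and $w^2\le\|\omega_w\|_2^2\le\kappa_w\le2w$.

We claim that, eventually and uniformly in $w\le\epsilon$,
$$\Lambda_n(w)\le C\log n-cn\kappa_w.\tag{A.7}$$
Let $\tau(x)=\min(x^2,|x|)$. Since $U\ne0$,
$$\kappa_w\le P\tau\{w(1+u)\}\le CP\tau(wU)+Cw^2\le CP\tau(wU).$$
Now $\sqrt{1+x}\le1+x/2-c\tau(x)$ for $x\ge-1$, and the negative part of $U$ has exponential tails. Therefore $P(1+wU)_+^{1/2}\le1-c\kappa_w+Ce^{-c/w}$.

Markov's inequality and the Borel–Cantelli lemma give (A.7) for dyadic $w\ge n^{-2}/2$. Concavity gives $\Lambda_n(w)\le(w/w')\Lambda_n(w')$ for $w'\le w$, which fills the gaps. For $w\le n^{-2}$, use $\Lambda_n(w)\le w\sum|U_i|\to0$.

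*Step 2: reduction to $\Lambda_n$.* Let $G$ and $\theta$ be as in Lemma 6(a). If $w=0$, then $L(G)\le L_*$, so assume $w>0$. Put
$$\theta'=\theta+wv_0,\qquad v'=\theta'-\theta^*,\qquad\mu=f^*/f_{\theta'}-1,\qquad F=\sum_j(w_j/w)F_{\gamma_j},$$
where $F_\gamma=f_\gamma/\phi$. Taylor's formula gives $(1-w)f_\theta=f_{\theta'}-wf^*(1+S_{v_0}-E)$, where $PE=0$ and $\|E\|_2\preceq\epsilon$. The functions $E$, $\mu$ and $F-1$ are tame, with suprema $\ll1$. Thus
$$f_G/f_{\theta'}=1+wU+wM,\qquad M=U\mu+\{u(F-1)+E\}(1+\mu).$$
With $z=wM/(1+wU)$ on $\Omega$, and $z=0$ elsewhere,
$$\ell_n(G)-\ell_n(\theta')=\Lambda_n(w)+\sum_i\log(1+z_i).$$

Let $w'$ be the least dyadic number above $\max(w,n^{-2})$. Then
$$\frac z{\omega_{w'}}=\frac M{1+u}\cdot\frac{\omega_w}{\omega_{w'}}\cdot\Big(1-\omega_w\frac{1+S_{v_0}}{1+u}\Big)^{-1}.$$
This family is tame, with supremum $\ll1$, because $\omega_w$ is monotone in $w$. The same is then true of $\log(1+z)/\omega_{w'}$. Lemma 3(c) gives $|\nu\log(1+z)|\ll1+\sqrt{n\kappa_w}$.

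For the mean, note that $|\log(1+z)-wM|\ll w(1+u)\omega_w$ on $\Omega$, and that
$$PM=P(U\mu)+P(E\mu)+P\{u(F-1)\mu\}.$$
Since $\mu=-S_{v'}+O(|v'|^2)$ and $P(US_{v'})=0$, this equals $-P\{u(F-1)S_{v'}\}$ up to an error $\preceq\epsilon^2$. The function $u(F_{\gamma^\flat}-1)$ is orthogonal to $S_{v'-v'^\flat}$. Hölder's inequality and Lemma 6(a) therefore give, for each extra atom,
$$|P\{u(F_\gamma-1)S_{v'}\}|\le C|\gamma|\,|v'^\flat|+C|\gamma^\sharp|\,|v'|\ll\epsilon\|\gamma\|.$$

We have $nw\epsilon^2=Nw\ll1+nw^2$ and $nw\epsilon\sqrt{J_e}\le nw^2+NJ_e$. Also $|J(G)-J(\theta')-J_e|\preceq w$. Collecting these bounds,
$$|L(G)-L(\theta')-\Lambda_n(w)+\lambda J_e|\ll1+n\kappa_w+NJ_e.\tag{A.8}$$
Let $\Lambda_n^*=\max_{0\le w\le\epsilon}\Lambda_n(w)$. Since $L(\theta')\le L_*$, (A.7) and (A.8) give $\Delta_n\le\Lambda_n^*+o(1)$.

Conversely, choose $\theta'$ with $L(\theta')\ge L_*-1/n$. It is local by Lemma 6. For $w\le\epsilon$, mix $\theta=\theta'-wv_0$ with an atom at zero of weight $w$. Then $F=1$, so (A.8) holds without any condition on $v'^\flat$. By (A.7), the maximizing $w$ has $n\kappa_w\le C\log n$. Hence, almost surely,
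$$\Lambda_n^*-o(1)\le\Delta_n^{(1)}\le\Delta_n\le\Lambda_n^*+o(1).$$

*Step 3: fluctuations of $\Lambda_n^*$.* We use a martingale argument of the type of Darling and Robbins (1967). Fix $b>1$, and put $s_j=b^{-j}$. If $s_j\le\epsilon$, then $n\le s_j^{-4}$. Up to that time, the nonnegative submartingale $\prod_{i\le n}(1+s_jU_i)_+$ has mean at most two when $j$ is large.

Doob's inequality and the Borel–Cantelli lemma show that $\Lambda_n(s_j)\le b\log j$ for all large $j$ and all such $n$. Only $j\le C\log n$ is needed. Concavity then gives $\Lambda_n^*\le b^2\log\log n+O(1)$. Letting $b\downarrow1$ proves (a).

In (b), $\sigma^2=PU^2$ is finite. Take $w=(\sum U_i)_+/\sum U_i^2$, which is eventually below $\epsilon$. Since $\min_iwU_i\ge-o(1)$,
$$\Lambda_n^*\ge\{1-o(1)\}\Big(\sum_iU_i\Big)_+^2\Big/(2n\sigma^2).$$
The Hartman–Wintner law gives the lower bound on the limit superior.

Finally, $\Lambda_n(s/\sqrt n)=sn^{-1/2}\sum U_i-s^2\sigma^2/2+o_P(1)$, uniformly for bounded $s\ge0$. By concavity, $2\Lambda_n^*$ converges in distribution to the squared positive part of a standard normal variable. ∎

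### A3. Proof of Theorem 2

Let $\beta_1^*=0$, so that $u=\phi/f^*\le1/\pi_1^*$. Write
$$R(b,h)=(f_{b+h}-f_b-\partial f_b[h])/f^*.$$

*Step 1: efficient scores.* For $\|\gamma\|\ll1$, let $S_{v(\gamma)}$ be the $L^2(P)$ projection of $R(0,\gamma)$ onto the scores. Put $\rho_\gamma=R(0,\gamma)-S_{v(\gamma)}$.

The function $R(0,\gamma)$ depends only on $(y,\xi_1,\dots,\xi_p,\xi\cdot\gamma)$. By Gaussian independence, each $h_k$ in $v(\gamma)$ is therefore an element of $\mathcal F_p$ plus a multiple of $\gamma-\gamma^{(p)}$. For $R(0,\gamma^{(p)})$ these multiples are zero, and $\|R(0,\gamma)-R(0,\gamma^{(p)})\|_2\le C|\gamma|\,|\gamma-\gamma^{(p)}|$. So their coefficients are $O(|\gamma|)$, and
$$|v(\gamma)|\le C|\gamma|^2,\qquad\|v(\gamma)\|\le C|\gamma|\,\|\gamma\|.$$
It follows that $\rho_\gamma/\|\gamma\|^2$ is tame and $\|\rho_\gamma\|_2\le C|\gamma|^2$. By (A.3), $P(\tilde\Psi\rho_\gamma)=\Psi(\gamma)\ge c|\gamma|^2$. Hence
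$$\rho:=\sum_jw_j\rho_{\gamma_j}\quad\text{satisfies}\quad\|\rho\|_2\asymp t=\sum_jw_j|\gamma_j|^2.\tag{A.9}$$

*Step 2: an expansion.* Let $\theta$ be any local mixture, with first atom $(\pi_1,b)$. Take extra atoms with $0<w\ll1$, $J_e\ll1$ and $t\ll\epsilon$. Form $G$ by splitting the first atom into these and $(\pi_1-w,\ b+wh)$, where
$$h=\sum_jw_j(b-\gamma_j)/\{w(\pi_1-w)\}.$$
This preserves the barycenter, and covers every $G$ in Lemma 6(b) with $w>0$. Put $v=\sum w_jv(\gamma_j)$ and $\theta'=\theta+v$. Then $\theta'$ is local and $\|v\|\le CwJ_e$. We claim that
$$\ell_n(G)-\ell_n(\theta')=\nu\rho-\tfrac n2\|\rho\|_2^2+o(Nw),\qquad J(\theta')=J(\theta)+o(w).\tag{A.10}$$
The second statement is immediate. For the first, start from
$$(f_G-f_\theta)/f^*=(\pi_1-w)R(b,wh)+\sum_jw_jR(b,\gamma_j-b).$$
By the integral form of Taylor's formula, the following functions are tame, with mean zero and suprema $\ll1$:

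- $R(b,wh)/w$, whose $L^2$ norm is at most $Cw|h|^2\le C(|b|^2+t)$;
- $R(b,\gamma_j-b)-R(0,\gamma_j)$, whose $L^2$ norm is at most $C|b|(|b|+|\gamma_j|)$;
- $\{(f_{\theta'}-f_\theta)/f^*-S_v\}/w$, whose $L^2$ norm is $\preceq\epsilon J_e$.

All three are negligible. Thus $(f_G-f_{\theta'})/f^*=\sum w_j(\rho_{\gamma_j}+E_j)$, with $E_j$ negligible and $PE_j=0$. With $\mu=f^*/f_{\theta'}-1$,
$$z:=f_G/f_{\theta'}-1=\rho+\sum_jw_jE_j',\qquad E_j'=E_j+(\rho_{\gamma_j}+E_j)\mu.$$
The $E_j'$ are negligible. Since $\rho_{\gamma_j}$ is orthogonal to the scores, $|PE_j'|\ll\epsilon^2$. Hence $\sum_iz_i=\nu\rho+o(Nw)$.

The function $z$ is tame by Lemma 2, with $\|z\|_2\ll\epsilon$ and $\|z\|_\infty\ll w$. Each $z(\rho_{\gamma_j}+E_j')$ is therefore negligible, so $\nu z^2=o(Nw)$. Also $\|z-\rho\|_2\ll w\epsilon$. It follows that
$$\sum_iz_i^2=n\|\rho\|_2^2+o(Nw),\qquad\sum_i|z_i|^3=o(Nw).$$
Expanding $\log(1+z_i)$ proves (A.10).

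For $G$ as in Lemma 6(b), put $x=w+J_e\ll1$ and $T=\sum w_j\|\gamma_j\|^2\le x^2$. Mixtures with $w=0$ have $L(G)\le L_*$. For the others, (A.9) and (A.10) give
$$L(G)-L_*\le\nu\rho-\tfrac n2\|\rho\|_2^2-cNx\le\nu\rho-cnt^2-cNx.\tag{A.11}$$

*Step 3: the case $r<3/2$.* Apply Lemma 3(b) to $\rho_\gamma/\|\gamma\|^2$, and sum using Hölder's inequality:
$$|\nu\rho|\preceq\sqrt n\,t^{1-1/(2r)}T^{1/(2r)}+NT.$$
Maximizing over $t$ gives
$$(\nu\rho-cnt^2)_+\preceq NT^{2/(2r+1)}\le Nx^{4/(2r+1)}\ll Nx,$$
because $4/(2r+1)>1$. So (A.11) is eventually negative. This proves (a).

*Step 4: an upper bound for $r\ge3/2$.* Let $\chi_\gamma$ be the residual of $\frac12u(y^2-1)(\xi\cdot\gamma)^2$ after projection onto the scores. Put $Q(\gamma)=\nu\chi_\gamma$, which is a quadratic form.

The argument of Step 1 shows that $(\rho_\gamma-\chi_\gamma)/\|\gamma\|^3$ is tame, with $L^2$ norm at most $C(|\gamma|/\|\gamma\|)^3$. Likewise, $(\chi_\gamma-\chi_{\gamma^{(N)}})/\|\gamma\|^2$ is tame, with $L^2$ norm at most $C\epsilon$. Since $3\{1-1/(2r)\}\ge2$, Lemma 3(b) gives $|\nu\rho_\gamma-Q(\gamma^{(N)})|\preceq\|\gamma\|(\sqrt n|\gamma|^2+N\|\gamma\|)$. Hence
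$$\nu\rho=\sum_jw_jQ(\gamma_j^{(N)})+o(\sqrt n\,t+Nw).\tag{A.12}$$

Write $l=\log\log n$. Eventually, for all $m\le N$,
$$\sup\{|Q(\gamma)|:\gamma\in\mathcal F_m,\ |\gamma|=1\}\le C\sqrt{n(m\vee l)}.\tag{A.13}$$
To see this, take $m\ge l$ and $2^{k-1}<n\le2^k$, with $\Omega$ fixed at its value for $2^k$. Each $\chi_\gamma$ has bounded variance and supremum at most $Cm\log^4n$. Since $m\le n^{1/4}$, the maximal form of Bernstein's inequality bounds the probability of exceeding $C\sqrt{nm}$ by $2e^{-6m}$. A $1/4$-net of the sphere has at most $9^m$ points. The resulting probabilities are summable over $m$ and $k$.

Telescoping over $m,2m,4m,\dots$ in (A.13) gives
$$|Q(\gamma^{(N)})-Q(\gamma^{(m)})|\le C\sqrt{n(m\vee l)}\;m^{-r}|\gamma|\,\|\gamma\|.\tag{A.14}$$
So, for $l\le m\le N$, we have $\nu\rho\le C\sqrt{nm}\,(t+m^{-2r}T)+o(Nw)$. Since $\sqrt n/N^2=D_n^{2r-3/2}$, (A.11) becomes
$$L(G)-L_*\le Cm+Cm^{1/2-2r}D_n^{2r-3/2}(Nx)^2-cnt^2-cNx.$$
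Let $\bar D=D_n\vee l$. Fix a small $a>0$, and then a large $C_1$. If $Nx\ge C_1\bar D$, the choice $m=\lceil aNx\rceil$ makes the right side negative. Otherwise, $m=\lceil\bar D\rceil$ gives
$$L(G)-L_*\le C\bar D-cnt^2.\tag{A.15}$$
This proves the upper bound in (c).

*Step 5: the constant for $r=3/2$.* Here $\bar D=l$. By Step 4, we need only consider $\sqrt n\,t\le Cl^{1/2}$ and $\sqrt n\,T\le(Nx)^2\le Cl^2$. Let $m=\lceil l^{3/4}\rceil$ and $\chi=\sum w_j\chi_{\gamma_j^{(m)}}$. Since $\sqrt n\,m^{-3/2}\sqrt{tT}\le Cl^{1/8}$, we have $\sqrt n\|\rho-\chi\|_2=o(\sqrt l)$. By (A.12) and (A.14), also $\nu(\rho-\chi)=o(l)$. Thus (A.11) gives
$$\Delta_n\le Z^2/(2n)+o(l),$$
where $Z$ is the supremum of $|\nu\chi|/\|\chi\|_2$ over positive combinations $\chi$ of the $\chi_\gamma$, $\gamma\in\mathcal F_m$.

Scaling the atoms to zero shows that (A.9) also holds for these combinations. So $Z$ is at most a constant times the supremum in (A.13), and the same net gives $\mathbb EZ\le C\sqrt{nm}=o(\sqrt{nl})$. The normalized functions have unit variance and suprema at most $Cm\log^4n$.

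Fix $b>1$, and apply the maximal form of (A.4) on $b^{k-1}<n\le b^k$. Use the deviation level $b\log k$, and fix $m$ and $\Omega$ at the end of the block. This yields $\limsup Z^2/(2nl)\le b^2$. Letting $b\downarrow1$ proves (b).

*Step 6: a lower bound for $r>3/2$.* Let $m=\lfloor aD_n\rfloor$, with $a>0$ small. For $p+1<j\le m$, the function $u(y^2-1)\xi_{p+1}\xi_j$ is orthogonal to all scores. The $(p+1,j)$ entry of $Q$ is therefore $\frac12\sum_iu_i(Y_i^2-1)\xi_{i,p+1}\xi_{ij}$.

Given the responses and the first $p+1$ coordinates, these entries are independent centered normal variables with variance of order $n$. They eventually form a vector of length at least $c\sqrt{nm}$. Let $h$ be its direction. For a small fixed $\alpha>0$, (A.13) gives
$$Q(e_{p+1}+\alpha h)\ge(2c\alpha-C\alpha^2)\sqrt{nm}-C\sqrt{nl}.$$
So some $\gamma_0\in\mathcal F_m$ has $|\gamma_0|=1$ and $Q(\gamma_0)\ge c\sqrt{nm}$, with $c$ independent of $a$.

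For a small $a'>0$, take one extra atom $(w,\gamma)$ defined by
$$t=a'\sqrt{m/n},\qquad w=m^r\sqrt t,\qquad\gamma=\sqrt{t/w}\,\gamma_0.$$
Then $\|\gamma\|^2\le Cw$ and $Nw=\sqrt{a'}\,m(m/D_n)^{r-3/4}$. Since $D_n\ll N$, the conditions of Step 2 hold.

Choose $\theta'$ with $L(\theta')\ge L_*-1$, and build $G$ from $\theta=\theta'-wv(\gamma)$. By Lemmas 5 and 6, the atoms of $\theta'$ have bounded norms, so $J(G)-J(\theta')\le Cw$. By (A.10) and (A.12),
$$\Delta_n^{(1)}\ge\{ca'-Ca'^2-C\sqrt{a'}\,a^{r-3/4}-o(1)\}\,m.$$
Taking first $a'$ and then $a$ small completes the proof of (c). ∎

### A4. Proof of Theorem 3

We have $L_n(q^*,\lambda)\ge\ell_n(G^*)-CN$. By Lemma 4, every order $q<q^*$ loses a constant multiple of $n$, and is eventually never selected. This applies in all three parts.

In (a) and (b), the order $q^*$ beats every larger order if $\Delta_n<\varpi_n$. It is beaten by $q^*+1$ if $\Delta_n^{(1)}>\varpi_n$. Both parts therefore follow from Theorems 1 and 2.

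For (c), put $\lambda_-=a_{q^*}\lambda$ and $\lambda_+=a_{q^*+1}\lambda$. Theorems 1 and 2 give $\Delta_n=o(N)$ in every case. Applying this with $\lambda_+$,
$$\sup_{q>q^*}L_n(q,a_q\lambda)\le\sup_qL_n(q,\lambda_+)\le L_n(q^*,\lambda_+)+o(N).$$
Let $\theta$ be within one of the supremum that defines $L_n(q^*,\lambda_+)$. Lemmas 5 and 6 give $J(\theta)\ge c$, even when $f^*=\phi$. Hence
$$L_n(q^*,\lambda_-)\ge L_n(q^*,\lambda_+)-1+c(\lambda_+-\lambda_-).$$
Since $\lambda_+-\lambda_-\asymp N$, the order $q^*$ eventually beats every larger order.

Finally, Lemmas 5 and 6 show that a fit $\theta$ of order $q^*$ within one of the maximum has $|\theta-\theta^*|\le C\epsilon$. By (A.2), $H^2(f_\theta,f^*)\le C\epsilon^2$. ∎
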